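# Deconvolution estimation of mixture distributions with unknown atoms

Claude

*Autonomous unpublished manuscript*

**Abstract:** A distribution on $[0,1]$, made up of at most $k$ atoms and a $\beta$-Hölder density, is observed with additive measurement error of known law. Earlier theory for such mixtures takes the locations of the atoms as given. We find minimax rates, in probability, when their number, locations and masses are unknown. No separation is assumed, and $k$ may grow with the sample size $n$. For a class of ordinary smooth errors of order $\alpha>1$, and for $k\le n^{1/(2\alpha+1)-\varepsilon}$, the rate for the density at an interior point is the classical one with $n$ replaced by $n\log^3(ek)/k^{2\alpha+1}$. If also $k\ge n^{\varepsilon}$, the same effective sample size governs estimation of the total atomic mass. The exponent $1/(2\alpha+1)$ is the threshold for estimating that mass consistently, and polynomially many atoms leave the $L^2$ rate unchanged. For normal errors we find the rates for the mass, and for the density at interior points, for every $k$. Consistency is then possible exactly when $k=o(\log n/\log\log n)$.

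**AMS 2000 subject classifications:** Primary 62G07, 62G20; secondary 62C20.

**Keywords and phrases:** Lebesgue decomposition, measurement error, minimax rate, mixture distribution, moment matching, unknown atoms.

## Contents

1. Introduction
2. Model and methodology
3. Optimality of the proposed estimators
4. Technical details

References

## 1. Introduction

This paper concerns a question that arises in the study of virus mutations. Some mutation effects are exactly zero, others vary continuously, and all are measured with error (Burch et al., 2007). Biologists want to know how much of the distribution is discrete, and what the continuous remainder looks like. Lee et al. (2013) modeled such data by finitely many atoms together with a density that may jump at its boundaries. They proved that sieve maximum likelihood estimates the distribution consistently, assuming that the number and locations of the atoms are known.

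Without that assumption the problem changes character, because a group of small atoms can imitate a piece of the density. Estimating the distribution no longer tells us which part of it is discrete. Astronomers meet the same difficulty when faint point sources blend into a background (Scheuer, 1957). We ask how accurately the two parts can be separated, and how many atoms it takes to make separation impossible.

Existing work falls mainly into two groups. The first has a continuous component, and any atoms of interest sit at specified points. Fan (1991) obtained the optimal rates without atoms, and Meister (2007) treated compactly supported densities. One atom at zero was studied by van Es et al. (2008) and Lee et al. (2010), with optimal rates due to Gugushvili et al. (2011). Mynbaev et al. (2026) estimate the jump of a general distribution function at a given point. The second group has unknown atoms but no nonparametric continuous component; see Heinrich and Kahn (2018), Wu and Yang (2020) and Hundrieser et al. (2025).

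We know of no earlier minimax theory for the combination of two features:

1. up to $k$ atoms, with unknown and arbitrarily close locations and arbitrarily small masses;
2. an unknown smooth density, which may jump at the ends of its support.

Our main finding concerns ordinary smooth errors of order $\alpha>1$, under conditions (R1)–(R3) below. For $k\le n^{1/(2\alpha+1)-\varepsilon}$, the density at an interior point is as hard to estimate as it would be from

$$
\frac{n\log^3(ek)}{k^{2\alpha+1}}
$$

observations without atoms. We also give sharp rates for the total atomic mass and for global losses, in ranges stated in Section 3, and we treat normal errors separately.

The proofs rest on three ideas: *positivity*, *localization* and *infinite divisibility*. Atoms can only raise a local average, so the density is a lower envelope of noisy averages. A stopping-time decomposition turns local error bounds into a bound for the atomic mass. For the lower bounds, we exchange a piece of density for a compound Poisson cloud of atoms, one infinitesimal step at a time.

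Several ingredients are borrowed. The Chebyshev statistic in Section 2.2, and the power $3/2$ of the logarithm that it yields, are due to Carpentier et al. (2021), who estimate the smallest mean in a Gaussian sequence. Fitting an envelope by an extremal local polynomial follows Hall et al. (1998). Choosing the simplest distribution compatible with the data follows Donoho (1988) and Davies and Kovac (2001). Moment-matching priors go back to Lepski et al. (1999) and Cai and Low (2011). For normal errors we use Hermite moment estimates, as in Wu and Yang (2020), and the low rank of atomic Toeplitz matrices, as in Pisarenko (1973).

Section 2 gives the model and the estimators. Section 3 states the theorems, and Section 4 proves them.

## 2. Model and methodology

### 2.1. Model

The data are independent copies $Y_1,\dots,Y_n$ of $Y=X+Z$. The error $Z$ is independent of $X$, with known density $f_Z$ and characteristic function $\varphi$. The law of $X$ is

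$$
F=\sum_{l=1}^{\nu}p_l\,\delta_{a_l}+g(x)\,dx,\qquad p=\sum_{l=1}^{\nu}p_l. \tag{2.1}
$$

We estimate $p$ and $g$. Fix $\beta>0$ and $B>1$, and let $\ell$ be the largest integer strictly below $\beta$. Write $\mathcal F_k$ for the probability measures (2.1) with $\nu\le k$ that satisfy the following condition.

- **(R1)** Each $a_l\in[0,1]$ and $p_l>0$. The function $g\ge0$ vanishes outside $[0,1]$. On $[0,1]$, the functions $g,\dots,g^{(\ell)}$ are bounded by $B$, and $|g^{(\ell)}(x)-g^{(\ell)}(x')|\le B|x-x'|^{\beta-\ell}$.

Except when the errors are normal, we assume the following for some $\alpha>1$.

- **(R2)** The function $\varphi$ has no zeros and $|\varphi(t)|\le C(1+|t|)^{-\alpha}$. Also $|(1/\varphi)^{(j)}(t)|\le C(1+|t|)^{\alpha-j}$ for $j=0,1,2$.
- **(R3)** For some integer $R\ge\alpha$, the density $f_Z$ has $R$ continuous derivatives off the origin. For every $r>0$ we have $P(|Z|\le r)>0$ and
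$$
|f_Z^{(R)}(z)|\le C_r\,(1+|z|^{\alpha-1-R})\,P(|Z-z|\le r),\qquad z\ne0.
$$

These conditions hold for Laplace errors, with $\alpha=2$, and for gamma errors of shape $\alpha>1$. They also hold for Subbotin densities proportional to $\exp(-|z|^{\alpha-1})$ with $1<\alpha<3$, for which $\varphi$ is a multiple of a symmetric stable density.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $k$ or $F$. Put

$$
\omega=2\alpha+2\beta+1,\qquad 
w_k=\left\{\frac{k^{2\alpha+1}}{n\log^3(ek)}\right\}^{1/\omega}. \tag{2.2}
$$

The sequence $w_k$ increases with $k$, and $w_{2k}\le2w_k$.

### 2.2. A local estimator

For a smooth function $K$ supported in $[-1,1]$, let $\hat K(t)=\int e^{-itx}K(x)\,dx$. For $0<h\le1$ define the deconvolution kernel

$$
W(z)=\frac{h^{\alpha}}{2\pi}\int e^{itz}\,\frac{\hat K(t)}{\varphi(t/h)}\,dt,
\qquad\text{so that}\qquad 
E\,W\Big(\frac{x+Z}{h}\Big)=h^{\alpha}K\Big(\frac xh\Big). \tag{2.3}
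$$

Unless stated otherwise, $K$ is a fixed smooth probability density supported in $(-\frac12,\frac12)$.

Cut an interval $I\subset[0,1]$ into $N$ cells of width $h=|I|/N$, with midpoints $x_j$. For $F$, and for a polynomial $P$ of degree at most $\ell$, form the cell averages

$$
t_j=t_j(F)=\frac1h\int K\Big(\frac{x-x_j}{h}\Big)dF(x),\qquad 
P_j=\frac1h\int K\Big(\frac{x-x_j}{h}\Big)P(x)\,dx .
$$

We look for the highest polynomial whose averages lie below the $t_j$.

First we make the cells independent. Draw a Poisson number with mean $n/2$ and use that many observations, or none if it exceeds $n$. Independently give each $Y_i$ at most one label, the label $(j,\pm)$ having probability $W_\pm\{(Y_i-x_j)/h\}/C_0$. Here $W_\pm$ are the positive and negative parts of $W$, and $C_0\ge\sup_{h,z}\sum_{j\in\mathbb Z}|W(z-j)|$, which is finite by Lemma 1.

Let $S_j^{\pm}$ count the labels. Outside an event of probability at most $e^{-n/6}$, these counts coincide with independent Poisson variables whose means satisfy

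$$
\Lambda_j^+-\Lambda_j^-=\gamma t_j,\qquad 
\Lambda_j^++\Lambda_j^-\le C_1nh,\qquad 
\gamma=\frac{nh^{\alpha+1}}{2C_0}. \tag{2.4}
$$

We used that $f_Z$ is bounded, by (R2). Put $s^2=C_1nh/\gamma^2$, a constant multiple of $1/(nh^{2\alpha+1})$. For the Poisson counts, the statistics

$$
\hat t_j=\frac{S_j^+-S_j^-}{\gamma},\qquad 
U_j(v)=\Big(1-\frac v\gamma\Big)^{S_j^+}\Big(1+\frac v\gamma\Big)^{S_j^-}
$$

are unbiased for $t_j$ and $e^{-vt_j}$.

Let $T_L$ be the Chebyshev polynomial of degree $L=\lfloor c_0\log N\rfloor$, and put $\lambda=1/(s\sqrt L)$. Write

$$
H(x)=T_L(2e^{\lambda x}-1)^2=\sum_{i=0}^{2L}\kappa_ie^{i\lambda x},\qquad 
\hat H(P)=\frac1N\sum_{j=1}^N\sum_{i=0}^{2L}\kappa_i\,e^{i\lambda P_j}\,U_j(i\lambda).
$$

Thus $\hat H(P)$ estimates $\bar H(P)=N^{-1}\sum_jH(P_j-t_j)$. The *local estimator* $\hat P_I$ maximizes $\sum_jP_j$ over polynomials of degree at most $\ell$, subject to

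$$
P_j\le\hat t_j+C_2\,s\sqrt{\log N}\ \text{ for all }j,\qquad \hat H(P)\le2. \tag{2.5}
$$

Very negative constants satisfy (2.5), and for large $N$ a maximizer exists by compactness. The constants $c_0$ and $C_2$ are chosen in Lemma 4.

### 2.3. A global estimator

The next estimator does not use $k$. Fix $0<\varepsilon<1/\{(2\alpha+1)(2\beta+1)\}$, and take $\eta$ and $N_1$ from Lemma 3. For $v\ge w_1$, let $N(v)$ be the integer $N$ with $w_N\le v<w_{N+1}$. Dyadic intervals are half-open, except that the last one of each length contains $1$.

Call $F'\in\bigcup_k\mathcal F_k$, with density part $g'$, *feasible* if it meets three requirements, for a large constant $C_3$.

1. For every bounded interval $J\subset\mathbb R$,
$$
\Big|\frac1n\sum_i\mathbf 1(Y_i\in J)-\int_JF'*f_Z\Big|\le C_3\Big(\sqrt{\frac{|J|\log n}{n}}+\frac{\log n}{n}\Big).
$$
2. If a dyadic interval $I$ has $N(|I|)\ge n^{\varepsilon/2}$ and contains at most $\eta N(|I|)$ atoms of $F'$, then $\sup_I|\hat P_I-g'|\le C_3|I|^\beta$. Here $\hat P_I$ uses $N(|I|)$ cells.
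3. Let $h_0$ be the dyadic length in $[w_1,2w_1)$, and cut $[0,1]$ into cells of width $h=h_0/N_1$. With $\tilde t_j=n^{-1}h^{-\alpha-1}\sum_iW\{(Y_i-x_j)/h\}$,
$$
h\sum_j\{\tilde t_j-t_j(F')\}^2\le C_3h_0^{2\beta}.
$$

The *global estimator* is a feasible distribution with the fewest atoms, or the uniform distribution if none is feasible. The constraints are Borel, so a universally measurable choice exists. Its atomic mass and density part are our estimates of $p$ and $g$. Like the sieve estimators of Lee et al. (2013), it is always a probability distribution.

### 2.4. An estimator for normal errors

Let $Z\sim N(0,\sigma^2)$ and $M=\log n/\log\log n$. With $\mathrm{He}_i$ the monic Hermite polynomial, $\sigma^i\mathrm{He}_i(Y/\sigma)$ is unbiased for $EX^i$. Taking sample means and linear combinations gives unbiased estimates of

$$
m_j(F)=\int T_j(1-2x)\,dF(x),\qquad 0\le j\le M/2 .
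$$

Among the members of $\bigcup_k\mathcal F_k$ that match all these estimates to within $n^{-1/5}$, choose one with the fewest atoms. If there is none, use the uniform distribution.

## 3. Optimality of the proposed estimators

For a given target and loss, let $\mathcal R_k$ be the infimum of the numbers $\rho$ for which some estimator, possibly randomized, has loss at most $\rho$ with probability at least $0.9$ under every $F\in\mathcal F_k$. We write $\mathcal R_k[p]$ and $\mathcal R_k[g(x_0)]$ for absolute error, and $\mathcal R_k[g;L^2]$ and $\mathcal R_k[g;L^\infty]$ for the norms on $[0,1]$.

The number $k\ge1$ may depend on $n$. The sharp lower bounds for ordinary smooth errors require

$$
w_k^{\beta+1}\log^3(ek)\to0. \tag{3.1}
$$

This holds whenever $k\le n^{1/(2\alpha+1)-\varepsilon}$ for some $\varepsilon>0$. We begin with the continuous component.

**Theorem 1.** *Suppose that (R1)–(R3) and (3.1) hold, and fix $x_0\in(0,1)$. Then*

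$$
\mathcal R_k[g(x_0)]\asymp w_k^{\beta},\qquad 
\mathcal R_k[g;L^2]\asymp n^{-\beta/\omega}+w_k^{\beta+1/2}.
$$

*The upper bounds do not need (3.1), and the first also holds at $x_0=0$ and $x_0=1$.*

Thus the classical $L^2$ rate survives exactly as long as $k=O\{(n^{1/(2\beta+1)}\log^3n)^{1/(2\alpha+1)}\}$. The next theorem says how well the amount of discreteness can be measured.

**Theorem 2.** *Suppose that (R1)–(R3) hold, and let $\varepsilon>0$.*

*(a) If $k\ge n^{\varepsilon}$ and (3.1) holds, then*

$$
\mathcal R_k[p]\asymp w_k^{\beta+1},\qquad \mathcal R_k[g;L^\infty]\asymp w_k^{\beta}.
$$

*The upper bounds do not need (3.1).*

*(b) If $k$ is fixed, then $\mathcal R_k[p]\asymp(\log n/n)^{(\beta+1)/\omega}$, with constants that may depend on $k$.*

*(c) If $k=o\{(n\log^3n)^{1/(2\alpha+1)}\}$, then $\mathcal R_k[p]\to0$. If $k\ge n^{1/(2\alpha+1)+\varepsilon}$, then $\liminf\mathcal R_k[p]>0$.*

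To see where $w_k$ comes from, put $k$ atoms in a window of width $w$. The gaps between them have width about $h=w/k$, and at that resolution the noise level is $s\asymp(nh^{2\alpha+1})^{-1/2}$. Since we do not know which cells are gaps, pooling them gains only a factor $(\log k)^{3/2}$, and not $\sqrt k$. Equating $s(\log k)^{-3/2}$ with $w^\beta$ gives (2.2).

Normal errors, which are used for the virus data, tolerate far fewer atoms.

**Theorem 3.** *Suppose that (R1) holds and $Z\sim N(0,\sigma^2)$. Fix $x_0\in(0,1)$, and let $M=\log n/\log\log n$. For every sequence $k\ge1$,*

$$
\mathcal R_k[g(x_0)]\asymp\mathcal R_k[g;L^\infty]\asymp\min(1,k/M)^{\beta},\qquad 
\mathcal R_k[p]\asymp\min(1,k/M)^{\beta+1}.
$$

Apart from the pointwise bound in Theorem 1, all the upper bounds are attained without knowledge of $k$. The estimators do use $\beta$ and $B$, and we make no claim about computational cost. For ordinary smooth errors we leave open the exact order of $\mathcal R_k[p]$ when $k$ diverges more slowly than every power of $n$. We also leave open the precise form of the threshold in Theorem 2(c).

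## 4. Technical details

We often use the Markov polynomial inequality: $\sup_I|P'|\le2d^2|I|^{-1}\sup_I|P|$ when $P$ has degree at most $d$. Throughout, $n$ is large.

### 4.1. Preliminary lemmas

**Lemma 1.** *Under (R2), the kernel (2.3) satisfies $|W(z)|+|W'(z)|\le C(1+|z|)^{-2}$ uniformly in $h\le1$. The constant depends on $K$ only through bounds on finitely many derivatives.*

*Proof.* For $j\le2$, the $j$th derivative of $h^\alpha/\varphi(t/h)$ is bounded by $C(h+|t|)^{\alpha-j}$. These bounds are locally integrable uniformly in $h$, because $\alpha>1$. The function $\hat K$ and its derivatives decay rapidly. Bound the integrals for $W$ and $W'$ directly, and again after two integrations by parts. ∎

Let $q_0=\mathbf 1_{[0,1]}*f_Z$, so that $q_0\le1$. Put $e_h(z)=h+h/(h+|z|)$.

**Lemma 2.** *Assume (R2) and (R3), and fix $r>0$. Let $D$ be a signed measure of total variation at most $C$, supported within distance $Rh$ of a point $a\in[r,1-r]$. Suppose that $D$ annihilates polynomials of degree below $R$. Then, for small $h$,*

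$$
|D*f_Z(y)|\le Ch^{\alpha-1}e_h(y-a)\,q_0(y),\qquad 
\int\frac{(D*f_Z)^2}{q_0}\le Ch^{2\alpha-1}.
$$

*Proof.* Put $z=y-a$, and note that $q_0(y)\ge P(|Z-z|\le r)$. If $|z|\le2Rh$, then $q_0(y)\ge c$, and Fourier inversion gives

$$
|D*f_Z(y)|\le C\int\min(1,|th|^R)\,|t|^{-\alpha}dt\le Ch^{\alpha-1}.
$$

If $|z|>2Rh$, Taylor's formula and (R3), with $r/2$ in place of $r$, give the bound $Ch^R(1+|z|^{\alpha-1-R})q_0(y)$. Since $R\ge\alpha$, this is at most $Ch^{\alpha-1}(h+h/|z|)q_0(y)$. The second claim follows from $\int e_h(y-a)^2q_0(y)\,dy\le Ch$. ∎

**Lemma 3.** *There are constants $\eta>0$, $N_1$ and $C$ with the following property. Cut $I$ into $N\ge N_1$ cells, and let $G$ be a set of at least $(1-\eta)N$ cells. If $D$ is a polynomial of degree at most $\ell$ with $\sum_jD_j\ge0$, then*

$$
\sup_I|D|\le\frac CN\sum_{j\in G}(D_j)_+ .
$$

*Proof.* Write $\|D\|=\sup_I|D|$. Equivalence of norms gives $\|D\|\le C|I|^{-1}\int_I|D|$. On cell $j$ we have $|D-D_j|\le2\ell^2\|D\|/N$. Hence, for large $N$,

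$$
c\|D\|\le\frac1N\sum_j|D_j|\le\frac2N\sum_j(D_j)_+\le\frac2N\sum_{j\in G}(D_j)_++2\eta\|D\|.
$$

Take $\eta\le c/4$. ∎

Put $\vartheta=\omega/(2\alpha+1)$, and note that $\vartheta<\beta+1$. We decrease $\eta$ so that $\eta<2^{-\vartheta}$.

### 4.2. Accuracy of the local estimator

**Lemma 4.** *Assume (R1) and (R2), and let $\zeta>0$. One can choose $C_2$, $c_0$, $N_0$ and $C$ so that the following holds. Suppose that $N\ge N_0$, that $w_N\le|I|\le2w_N$, and that $I$ contains at most $\eta N$ atoms of $F$. Then, with probability at least $1-N^{-\zeta}$,*

$$
\sup_I|\hat P_I-g|\le C|I|^\beta .
$$

*Proof.* The assumption on $|I|$ gives

$$
s\asymp|I|^\beta(\log N)^{3/2}. \tag{4.1}
$$

In particular $nh\ge ch^{-2\alpha}/\log^3N\ge N$ for large $N$, since $h\le1/N$. Therefore $e^{-n/6}\le e^{-N/6}$, and we may work with the Poisson counts.

Call a cell *clean* if it contains no atom. By lowering a Taylor polynomial of $g$, we obtain $P^*$ with $0\le g-P^*\le C|I|^\beta$ on $I$. Then

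$$
P_j^*\le t_j\ \text{ for all }j,\qquad t_j-P_j^*\le C|I|^\beta\ \text{ on clean cells}. \tag{4.2}
$$

*Step 1: a crude bound.* Apply Bernstein's inequality with (2.4). For $C_2$ large, outside an event of probability $O(N^{-\zeta-1})$,

$$
\max_j|\hat t_j-t_j|\le C_2s\sqrt{\log N}.
$$

Then $P^*$ satisfies the first constraint in (2.5). Suppose that $P$ also satisfies it, and that $\sum_jP_j\ge\sum_jP_j^*$. By (4.1) and (4.2), $P_j-P_j^*\le Cs\sqrt{\log N}$ on clean cells. Lemma 3 gives

$$
\sup_I|P-P^*|\le C_4\,s\sqrt{\log N}, \tag{4.3}
$$

where $C_4$ does not depend on $c_0$.

*Step 2: uniform accuracy of $\hat H$.* Fix an even integer $m\ge4\zeta+12$. For $0\le mv\le\gamma$, the Poisson generating function gives

$$
EU_j(v)^m=\exp\Big[\Lambda_j^+\big\{(1-v/\gamma)^m-1\big\}+\Lambda_j^-\big\{(1+v/\gamma)^m-1\big\}\Big]\le\exp(-mvt_j+m^2v^2s^2).
$$

This applies to every $v=i\lambda$ with $i\le2L$, because $\gamma s=\sqrt{C_1nh}\ge2m\sqrt L$ for large $N$. Define

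$$
\xi_{ij}=e^{i\lambda P_j^*}\{U_j(i\lambda)-e^{-i\lambda t_j}\}.
$$

These variables are centered and independent across $j$. By (4.2), their $L^m$ norms are at most $2e^{4mL}$. The Marcinkiewicz–Zygmund inequality bounds the $L^m$ norm of each partial sum by $C\sqrt Ne^{4mL}$. A union bound shows that, outside an event of probability $O(N^{2-m/4})$,

$$
\max_{i\le2L}\ \max_{J\le N}\Big|\sum_{j\le J}\xi_{ij}\Big|\le N^{3/4}e^{4mL}.
$$

Let $P$ satisfy (4.3), and put $D=P-P^*$. Then

$$
\hat H(P)-\bar H(P)=\frac1N\sum_i\kappa_i\sum_je^{i\lambda D_j}\xi_{ij}.
$$

Since $D_j$ is a polynomial in $j$, the sequence $e^{i\lambda D_j}$ has at most $\ell+1$ monotone stretches. It is bounded by $\exp(2C_4\sqrt{L\log N})$. The roots of $T_L(2y-1)$ are positive, so the $\kappa_i$ alternate in sign and $\sum_i|\kappa_i|=T_L(3)^2\le36^L$. Summation by parts now gives

$$
|\hat H(P)-\bar H(P)|\le C\,36^L\exp\big(2C_4\sqrt{L\log N}+4mL\big)N^{-1/4}\le1, \tag{4.4}
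$$

if $c_0$ is small and $N$ is large. This holds simultaneously for all $P$ satisfying (4.3).

*Step 3: conclusion.* We have $0\le H(x)\le1$ for $x\le0$. Also $T_L(1+y)\ge1+L^2y$ for $y\ge0$, so

$$
H(x)\ge L^{3/2}x_+/s\quad\text{for all }x .
$$

By (4.2), $\bar H(P^*)\le1$, and (4.4) shows that $P^*$ satisfies both constraints in (2.5). Thus $\hat P=\hat P_I$ has $\sum_j\hat P_j\ge\sum_jP_j^*$, and it satisfies (4.3). By (4.4) again, $\bar H(\hat P)\le3$. Hence

$$
\frac1N\sum_j(\hat P_j-t_j)_+\le3sL^{-3/2}\le C|I|^\beta .
$$

Combine this with (4.2), and apply Lemma 3 to $\hat P-P^*$ on the clean cells. ∎

The pointwise upper bound in Theorem 1 follows. Take $\zeta=1$ and $N=\max(N_0,10,\lceil k/\eta\rceil)$, and use an interval of length $w_N\asymp w_k$ containing $x_0$. If $w_N>1$, the bound is trivial.

### 4.3. Accuracy of the global estimator

*Feasibility of the truth.* Requirement 1 holds for $F$ with probability tending to one. To see this, apply Bernstein's inequality to the intervals whose endpoints are $j/n$-quantiles of $Y$, and then use monotonicity and the boundedness of $F*f_Z$. Requirement 2 follows from Lemma 4 with $\zeta=4/\varepsilon$, since at most $2n$ intervals are involved. Requirement 3 holds with probability at least $0.95$ for large $C_3$, because $\tilde t_j$ is unbiased with variance $O(h_0^{2\beta})$.

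So, with probability at least $0.9$, both $F$ and the estimator $F'$ are feasible members of $\mathcal F_k$. The rest of the argument is deterministic. Put $u=g-g'$, and let $\mathcal A$ be the union of the two sets of atoms. It has at most $2k$ points.

Let $K$ be any smooth function supported in $[-1,1]$, and let $\log n/n\le h\le1$. Use (2.3), integrate by parts, and apply requirement 1 to intervals with one endpoint at $x_*$. This gives

$$
\Big|\int K\Big(\frac{x-x_*}{h}\Big)d(F-F')\Big|
\le Ch^{-\alpha}\sqrt{\frac{h\log n}{n}}\int|W'(z)|(1+|z|^{1/2})\,dz
\le Ch^{1/2-\alpha}\sqrt{\frac{\log n}{n}}. \tag{4.5}
$$

By Lemma 1, the constant is uniform over families of functions $K$ with uniformly bounded derivatives.

*Heavy intervals.* Put $h_*=(\log n/n)^{1/\omega}$, and let $h_1$ be the dyadic length in $[h_*,2h_*)$. For dyadic $v\ge h_1$ define

$$
Q(v)=\begin{cases}\eta N(v)&\text{if }N(v)\ge n^{\varepsilon/2},\\ \eta\,(v/h_*)^{\vartheta}&\text{otherwise.}\end{cases}
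$$

Call a dyadic interval $I$ with $|I|\ge h_1$ *heavy* if it contains more than $Q(|I|)$ points of $\mathcal A$, and *light* otherwise. We claim that

$$
\sup_I|u|\le C|I|^\beta\quad\text{for every light }I. \tag{4.6}
$$

In the first case of the definition, this follows from requirement 2. In the second, put $v=|I|$ and cut $I$ into $\max\{N_1,\lceil(v/h_*)^\vartheta\rceil\}$ cells. Their width $h$ satisfies $\log n/(nh^{2\alpha+1})\le Cv^{2\beta}$. By (4.5), the average of $u$ on each cell free of $\mathcal A$ is $O(v^\beta)$. Apply Lemma 3 to the Taylor polynomial of $u$ or to its negative. This proves (4.6).

If $[0,1]$ is heavy, or if $k>n$, then $w_k\ge c$ and the required bounds are trivial. Otherwise, list the maximal heavy intervals $I_1,I_2,\dots$ in order of decreasing length, as in the Calderón–Zygmund decomposition. They are disjoint, so

$$
\sum_iQ(|I_i|)\le2k. \tag{4.7}
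$$

They cover $\mathcal A$, because $Q(h_1)<1$. Their parents are light. Hence $|u|\le C|I_i|^\beta$ on $I_i$. Taylor approximation and equivalence of norms on polynomials extend this bound to the concentric interval $2I_i$.

Suppose that $k\ge n^\varepsilon$, and let $v=|I_i|$. There are two cases.

- If $N(v)\ge n^{\varepsilon/2}$, then $N(v)\le2k/\eta$ and $\log N(v)\asymp\log k$. Hence $v\le Cw_k$ and $Q(v)\asymp k(v/w_k)^\vartheta$.
- Otherwise $v\le n^{-c}w_k$ and $Q(v)\ge ck(v/w_k)^\vartheta/\log^2n$.

Since $\vartheta<\beta+1$, both cases give $v^{\beta+1}\le CQ(v)w_k^{\beta+1}/k$. With (4.7) we obtain

$$
\max_i|I_i|\le Cw_k,\qquad\sum_i|I_i|^{\beta+1}\le Cw_k^{\beta+1}. \tag{4.8}
$$

If instead $k$ is fixed, there are at most $2k$ intervals, and each has length $O(h_*)$ by (4.7).

*The atomic mass.* Let $\phi_i$ be rescalings of one smooth function with values in $[0,1]$, such that $\phi_i=1$ on $I_i$ and $\phi_i=0$ outside $2I_i$. Put $\chi_i=\phi_i\prod_{j<i}(1-\phi_j)$. Then $\sum_i\chi_i=1$ on $\mathcal A$.

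The interval $2I_i$ meets a bounded number of intervals $2I_j$ of each equal or greater length. Summing the resulting geometric series in Leibniz's rule gives $|\chi_i^{(m)}|\le C_m|I_i|^{-m}$ for every $m$. So (4.5) applies to $\chi_i$ with $h=|I_i|$. Its right side is at most $C|I_i|^{\beta+1}$, because $|I_i|\ge h_*$. Therefore

$$
|p-p'|\le\sum_i\Big|\int\chi_i\,d(F-F')\Big|+\sum_i\int\chi_i|u|\le C\sum_i|I_i|^{\beta+1}.
$$

This proves the upper bounds for $p$ in Theorem 2(a) and (b); in (a) we may decrease $\varepsilon$ to the range used in Section 2.3. The first assertion of (c) follows, since $\mathcal R_k$ increases with $k$.

*The density.* A point outside $\bigcup_iI_i$ lies in a light interval of length $h_1$. For $k\ge n^\varepsilon$, (4.6) and (4.8) therefore give $\|u\|_\infty\le Cw_k^\beta$.

The complement of $\bigcup_iI_i$ is also a union of dyadic intervals of length $h_0$ that are free of $\mathcal A$. On each of them, Lemma 3 gives

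$$
\sup|u|\le Ch_0^\beta+C\max_j|t_j(F)-t_j(F')|,
$$

with the maximum taken over its $N_1$ cells. Square this bound, sum over the intervals, and use requirement 3 and (4.8):

$$
\int u^2\le Ch_0^{2\beta}+C\sum_i|I_i|^{2\beta+1}\le Cn^{-2\beta/\omega}+Cw_k^{2\beta+1}.
$$

For $k<n^\varepsilon$, apply this with $\lceil n^\varepsilon\rceil$ in place of $k$. By the choice of $\varepsilon$, the first term then dominates. All upper bounds in Theorems 1 and 2 are proved. ∎

### 4.4. Lower bounds for ordinary smooth errors

Assume (3.1), and let $k$ exceed a large constant $k_0$. Fix $x_0\in(0,1)$. With a small constant $c_1$, put

$$
w=w_k,\qquad h=\frac{8w}{k},\qquad L=\lceil2\log k\rceil,\qquad A=\frac{c_1L^2w^{\beta+1}}{k}.
$$

By (2.2) and (3.1),

$$
nh^{2\alpha-1}A^2\le Cc_1^2L,\qquad kAL\to0. \tag{4.9}
$$

*Step 1: the masses.* Any polynomial $v-\sum_{j=2}^Ld_jv^j$ has derivative $1$ at zero. By the Markov polynomial inequality, its sup norm on $[0,A]$ is at least $A/(2L^2)$. The Hahn–Banach theorem therefore supplies a signed measure $\mu=\mu_+-\mu_-$ on $[0,A]$, of total variation at most $1$, with

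$$
\int v\,d\mu=\frac{A}{2L^2},\qquad\int v^j\,d\mu=0\quad(2\le j\le L). \tag{4.10}
$$

Put $\Delta=(k/8)\int v\,d\mu=c_1w^{\beta+1}/16$.

*Step 2: the priors.* Call the points of $h\mathbb Z$ within distance $w+Rh$ of $x_0$ *sites*. There are at most $k/2$ sites. For $|a-x_0|\le w$, let $c_j(a)$ be the Lagrange interpolation weights at $a$ for the $R$ nearest sites, and define

$$
D_a=\delta_a-\sum_jc_j(a)\,\delta_{jh}.
$$

This measure has total mass zero and satisfies the assumptions of Lemma 2.

Let $b$ be a smooth probability density supported in $[-1,1]$, with $b(0)>0$. Put $b_w(a)=w^{-1}b\{(a-x_0)/w\}$ and $\bar D=\int D_a\,b_w(a)\,da$. The measure $\bar D$ consists of the density $b_w$ and a signed mass of size $O(1/k)$ at each site.

Let $F_0$ give mass $C_5AL$ to each site, for a large constant $C_5$, and spread the rest uniformly over $[0,1]$. By (4.9), its density $g_0$ is a constant in $[3/4,1]$. For $0\le t\le1$, let $\Pi_t$ be a Poisson process of pairs $(v,a)$ with intensity

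$$
\frac k8\,\{t\mu_++(1-t)\mu_-\}(dv)\,b_w(a)\,da .
$$

Define

$$
G_t=F_0+\sum_{(v,a)\in\Pi_t}vD_a-t\Delta\bar D .
$$

This random signed measure has total mass one. Its density part is the *nonrandom* function $g_t=g_0-t\Delta b_w$, which satisfies (R1) when $c_1$ is small.

Put $J=\lfloor k/2\rfloor$. Then $P(|\Pi_t|\ge J)\le e^{-ck}$. The number of locations $a$ within $Rh$ of a given site is Poisson with bounded mean. All these numbers are therefore at most $L$, except with probability $O(ke^{-L})$. In that case every site keeps nonnegative mass, by the choice of $C_5$. Hence

$$
P(G_t\in\mathcal F_k)\ge0.9. \tag{4.11}
$$

*Step 3: the data cannot distinguish the priors.* Write $\mathbf q_G=\prod_{i=1}^n(G*f_Z)(y_i)$. Whenever $|\Pi_t|\le J$, Lemma 2 and (4.9) give

$$
G_t*f_Z\ge\big\{\tfrac34-C(JA+\Delta)\big\}q_0\ge q_0/2 .
$$

So $\mathbf q_{G_t}$ is then a probability density, even if $G_t$ has a negative atom. Define the sub-probability density

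$$
\mathbf m_t=E\big[\mathbf 1(|\Pi_t|\le J)\,\mathbf q_{G_t}\big].
$$

For fixed data, $\mathbf m_t$ is an exponential factor times a finite sum of integrals against powers of the intensity. It can thus be differentiated in $t$ term by term. Let $\partial_a\mathbf q_G$ be the derivative of $\mathbf q_{G+vD_a}$ at $v=0$. Differentiating the intensity and the term $t\Delta\bar D$ gives

$$
\frac{d\mathbf m_t}{dt}=\frac k8\,E\iint\Big[\mathbf 1(|\Pi_t|<J)\,\mathbf q_{G_t+vD_a}-\mathbf 1(|\Pi_t|\le J)\,\big(\mathbf q_{G_t}+v\,\partial_a\mathbf q_{G_t}\big)\Big]\mu(dv)\,b_w(a)\,da. \tag{4.12}
$$

Fix $a$ and a realization $G=G_t$ with $|\Pi_t|\le J$. Put $\psi=(D_a*f_Z)/(G*f_Z)$. Under the density $G*f_Z$, this function has mean zero and, by Lemma 2, variance $V\le Ch^{2\alpha-1}$. We have

$$
\mathbf q_{G+vD_a}=\mathbf q_G\sum_{j=0}^nv^j\,\mathsf e_j,
$$

where $\mathsf e_j$ is the $j$th elementary symmetric function of $\psi(y_1),\dots,\psi(y_n)$. Under $\mathbf q_G$ the $\mathsf e_j$ are orthogonal, with second moments $\binom njV^j$.

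Choose $c_1$ so small that $nVA^2\le e^{-3}L$. The terms with $2\le j\le L$ vanish on integration against $\mu$. The Cauchy–Schwarz inequality therefore gives

$$
\Big\|\int\big(\mathbf q_{G+vD_a}-\mathbf q_G-v\,\partial_a\mathbf q_G\big)\,d\mu\Big\|_1
\le\Big\{\sum_{j>L}\frac{(nVA^2)^j}{j!}\Big\}^{1/2}\le e^{-L}\le k^{-2}. \tag{4.13}
$$

This bounds the contribution of $|\Pi_t|<J$ to (4.12). When $|\Pi_t|=J$, the integral against $\mu$ has $L^1$ norm at most $1+\sqrt L$. Integrating over $t$, we find for $k\ge k_0$ that

$$
\|\mathbf m_1-\mathbf m_0\|_1\le k\big\{k^{-2}+(1+\sqrt L)e^{-ck}\big\}\le0.1. \tag{4.14}
$$

*Step 4: conclusion.* The functions $g_0$ and $g_1$ differ by $cw^\beta$ at $x_0$, and by $cw^{\beta+1/2}$ in $L^2$. The corresponding atomic masses differ by exactly $\Delta$.

Suppose an estimator had loss below half the relevant separation, with probability at least $0.9$ throughout $\mathcal F_k$. By (4.11), it would be closer to the target for $t=0$ with probability at least $0.81$ under $\mathbf m_0$, and at most $0.19$ under $\mathbf m_1$. This contradicts (4.14). The lower bounds $w_k^\beta$, $w_k^{\beta+1/2}$ and $w_k^{\beta+1}$ follow for $k\ge k_0$.

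*The classical terms in Theorem 1.* Take $h=n^{-1/\omega}$. Let $K$ be smooth and supported in $[-1,1]$, with $K(0)\ne0$ and vanishing moments of orders below $R$. Perturb the uniform density by terms $\pm c_1h^\beta K\{(x-a)/h\}$ with disjoint supports in a fixed interior interval.

By Lemma 2, changing one sign changes the law of $Y$ by at most $Cc_1^2/n$ in chi-squared divergence. A single term at $x_0$ gives the pointwise bound $ch^\beta$ by the two-point argument. With about $c/h$ terms, Assouad's lemma shows that every estimator misclassifies an expected fraction of at least $0.4$ of the signs, if $c_1$ is small. An $L^2$ error of at most $\rho$ with probability $0.9$ would make this fraction at most $0.1+C\rho^2h^{-2\beta}$. Hence $\rho\ge ch^\beta$. These bounds also cover $k<k_0$, so Theorems 1 and 2(a) are proved.

*The lower bound in Theorem 2(b).* Take $h=h_*$. Let $K$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,R-1$. Add to the uniform distribution the measure

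$$
c_1h^{\beta+1}\big[\delta_a-h^{-1}K\{(x-a)/h\}\,dx\big].
$$

Here $a$ is drawn uniformly from a grid of spacing $\sqrt h$ in $[1/4,3/4]$. The integral $\int e_h(y-a)e_h(y-a')q_0(y)\,dy$ is $O(h)$ for $a=a'$, and $O(h^{3/2}\log n)$ for distinct grid points. By Lemma 2, the likelihood ratio of this mixture to the uniform model has second moment at most $C\sqrt h\,n^{Cc_1^2}+1+o(1)$. For small $c_1$ this tends to one. So $p=0$ cannot be distinguished from $p=c_1h^{\beta+1}$.

*The lower bound in Theorem 2(c).* By monotonicity, take $k=\lceil n^{1/(2\alpha+1)+\varepsilon}\rceil$. Repeat Steps 1–4 with $x_0=1/2$, $w=1/8$, $h=(\log k)/k$, $A=c_1/k$ and a fixed large $L$.

There are now $O(k/\log k)$ sites. With probability tending to one, each has at most $C\log k$ random locations nearby. Give each site mass $C_5A\log k$. The total is $O(c_1)$, so (4.11) and the bound $G_t*f_Z\ge q_0/2$ remain true for small $c_1$.

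Since $nVA^2\le n^{-\varepsilon}$, the left side of (4.13) is at most $k^{-2}$ when $L$ is large enough. Thus (4.14) holds. The separation $\Delta=c_1/(16L^2)$ is a positive constant. This completes the proof of Theorem 2. ∎

### 4.5. Proof of Theorem 3

*Upper bounds.* Put $N=\lfloor M/2\rfloor$. For $x\in[0,1]$,

$$
E\,\mathrm{He}_i\Big(\frac{x+Z}{\sigma}\Big)^2=\sum_{j\le i}\binom ij^2j!\,(x/\sigma)^{2(i-j)}\le C^ii!.
$$

The absolute coefficients of $T_j(1-2x)$ sum to at most $6^j$. Each estimate in Section 2.4 therefore has variance at most $C^NN!/n=n^{-1/2+o(1)}$. With probability tending to one, the truth meets the constraints. The estimator $F'$ then lies in $\mathcal F_k$, and $|m_j(F)-m_j(F')|\le2n^{-1/5}$ for $j\le N$.

Substitute $x=(1-\cos\theta)/2$, and lift $F-F'$ to a symmetric measure $\tau$ on the circle. Its Fourier coefficients are $m_j(F)-m_j(F')$. Its density part is $u(\theta)|\sin\theta|/4$, where $u(\theta)=g(x)-g'(x)$ has bounded $\beta$-Hölder norm. For every $\Psi(\theta)=\sum_{j=0}^Nd_je^{ij\theta}$,

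$$
\Big|\int|\Psi|^2d\tau\Big|\le CNn^{-1/5}\int|\Psi|^2d\theta. \tag{4.15}
$$

Let $r=\lfloor N/(2k+1)\rfloor$ and $v=C_6/r$, with $C_6$ large. We may assume $v\le1$, since otherwise $k\ge cM$ and the bounds are trivial. Put $\delta=\sup|u|$. Exchanging $F$ and $F'$ if necessary, suppose that $u(\theta_0)=\delta$ with $\theta_0\in[0,\pi]$.

Suppose that $\delta$ exceeds a sufficiently large multiple of $v^\beta$. On $|\theta-\theta_0|\le(8\ell^2+1)v$, the Taylor polynomial of $u$ is then within $\delta/4$ of $u$. The Markov polynomial inequality gives $u\ge\delta/2$ on $|\theta-\theta_0|\le v$.

Move from $\theta_0$ a distance $v/2$ towards $\pi/2$, and call the new point $\theta_1$. On the arc $J=\{|\theta-\theta_1|\le v/4\}$ we have $\sin\theta\ge c\sin\theta_1$, and $\sin\theta_1\ge cv$. On the whole circle,

$$
|\sin\theta|\le C\sin\theta_1\,(1+|\theta-\theta_1|/v).
$$

Let $\Gamma(\theta)=\big(r^{-1}\sum_{0\le j<\lfloor r/2\rfloor}e^{ij\theta}\big)^2$. Then $|\Gamma(\theta)|\le C(1+r|\theta|)^{-2}$ on $[-\pi,\pi]$, and $|\Gamma(\theta)|\ge c$ for $|\theta|\le\pi/r$. Choose a nonzero $\Phi(\theta)=\sum_{j=0}^{2k}d_je^{ijr\theta}$ that vanishes at the lifted atoms of $F'$, of which there are at most $2k$. Normalize it so that $|\Phi|^2$ has integral one over its period $2\pi/r$.

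The product $\Psi(\theta)=\Gamma(\theta-\theta_1)\Phi(\theta)$ has degree at most $N$. Summing over periods gives

$$
\int_J|\Psi|^2\ge c,\qquad\int|\Psi|^2\le C,\qquad\int_{J^c}|\Psi|^2\Big(1+\frac{|\theta-\theta_1|}{v}\Big)\le\frac{C}{(rv)^3}.
$$

The atoms of $F$ contribute nonnegatively to $\int|\Psi|^2d\tau$, and those of $F'$ contribute nothing. For $C_6$ large it follows that $\int|\Psi|^2d\tau\ge c\delta v$. This contradicts (4.15), since $v\ge1/N$. Hence $\delta\le C(k/M)^\beta$.

Now consider the Toeplitz matrix of order $N+1$ formed from the Fourier coefficients of the atomic part of $\tau$. Its rank is at most $4k$, and its trace is $(N+1)(p-p')$. By (4.15), its operator norm is at most $C\delta+CNn^{-1/5}$. Therefore $|p-p'|\le C(k/M)^{\beta+1}$.

*Lower bounds.* Put $N'=\lceil3M\rceil$. If two distributions on $[0,1]$ share their first $N'$ moments, the Hermite expansion gives

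$$
\|(F-F')*f_Z\|_1\le\Big(\sum_{j>N'}\frac{1}{\sigma^{2j}j!}\Big)^{1/2}=n^{-3/2+o(1)}.
$$

The laws of the two samples are then at total variation distance $o(1)$. It remains to construct such a pair.

Write $x_0=(1-\cos\theta_0)/2$ with $\theta_0\in(0,\pi)$, and put $d=\min(\theta_0,\pi-\theta_0)$. Let $r=4(N'+2\ell+4)$ and $v=\pi k/r$. By monotonicity in $k$, we may assume $v\le d/2$.

Take a smooth even $b\ge0$, supported in $(-1,1)$, with $b(0)=1$ and $\hat b\ge0$. Define

$$
\mathsf A=\frac{2\pi}{r}\sum_jb\Big(\frac{2\pi j}{rv}\Big)\,\delta_{\theta_0+2\pi j/r}.
$$

This measure has at most $k$ atoms, and total mass of order $v$. By Poisson summation, its Fourier coefficients about $\theta_0$ are

$$
\mathsf A_m=v\sum_{l\in\mathbb Z}\hat b\{v(m+lr)\}\ge v\,\hat b(vm).
$$

For $|m|\le r/2$ they are $O\{v(1+v|m|)^{-j}\}$ for every $j$, since $vr\ge\pi$.

Let $\chi\ge0$ be smooth and even, equal to one on $[-1/4,1/4]$, and supported in $[-1/2,1/2]$. Put

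$$
G(\theta)=\frac1{2\pi}\sum_m\chi(m/r)\,\mathsf A_m\,e^{im(\theta-\theta_0)}.
$$

Then $G(\theta_0)\ge c$ and $|G^{(j)}|\le C_jv^{-j}$. Moreover, $G$ is the convolution of $\mathsf A$ with a kernel that decays rapidly at scale $1/r$. So $G$ and each of its derivatives are $o(1)$ at distance more than $3d/4$ from $\theta_0$.

Let $\tau'$ be the image under $\theta\mapsto(1-\cos\theta)/2$ of

$$
c_1v^\beta(\sin\theta)^{2\ell+4}\,(\mathsf A-G\,d\theta).
$$

It annihilates polynomials of degree at most $N'$, because $\mathsf A-G\,d\theta$ has no frequencies of modulus at most $r/4$. It has at most $k$ positive atoms, with total mass of order $v^{\beta+1}$. Its density is

$$
-2c_1v^\beta(\sin\theta)^{2\ell+3}\{G(\theta)+G(-\theta)\},\qquad0\le\theta\le\pi,
$$

which has modulus at least $cv^\beta$ at $x_0$.

Each derivative in $x$ removes at most two powers of $\sin\theta$. The $j$th derivative of this density is therefore bounded by $Cc_1v^{\beta-j}$ on $[0,1]$, for $j\le\ell+1$. For small $c_1$, the uniform distribution $F$ and $F'=F+\tau'$ both belong to $\mathcal F_k$. The two-point argument gives all three lower bounds. ∎
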